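\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}

\begin{document}

\title{A Short Proof of Two Worst-Case System-Time Bounds for Peak Age-of-Information Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Peak Age-of-Information (PAoI)} measures how stale a receiver's data becomes just before it is refreshed. To approximate it without distributional assumptions, Liu, Sang, Li, and Ji bounded the worst-case system time of a stable First-Come-First-Served (FCFS) queue whose interarrival and service times lie in uncertainty sets with a common tail coefficient. They treated one source and two symmetric sources. We give a shorter, self-contained proof of both bounds. First, we write their objective as a constant plus a positive combination of two shifts of one unimodal function, which shows where its maximum lies. Then, we handle two sources by following only the busier one. The published two-source bound contains a term that is undefined as printed. We show that this term can be deleted whenever there are at least two updates, and we treat a single update directly. Finally, the same proof covers a stable queue with $K$ symmetric sources and at least $K$ updates.
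\end{abstract}

\section{Introduction}

A controller that acts on remote measurements needs those measurements to be recent. The \emph{Age-of-Information (AoI)}~\cite{kaul} quantifies this need by recording how old the newest delivered update is. Its value just before a delivery is the \emph{Peak Age-of-Information (PAoI)}~\cite{costa}. In a First-Come-First-Served (FCFS) queue, each peak equals one interarrival time plus one system time. The mean interarrival time is known, so the difficulty lies in the system time.

Liu, Sang, Li, and Ji~\cite{liu} study this quantity through robust queueing theory~\cite{bandi}, which replaces probability distributions by deterministic constraints on partial sums. Their main results bound the worst-case system time by the largest of a few values of an explicit function $f$. Theorem~1 of~\cite{liu} concerns one source, and Theorem~2 concerns two symmetric sources.

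The single-source proof in~\cite{liu} starts from extremal sample paths constructed in~\cite{bandi}. It then shows that $f$ is concave, introduces its implicitly defined real maximizer, and brackets that maximizer by solving an auxiliary equation. The two-source proof is considerably longer. It tracks how a block of updates is split between the sources, derives a bound for each source, solves a min--max problem over the split, and repeats the analysis of the maximizer.

This paper proves both theorems without these steps. Its contributions are the following.
\begin{itemize}
\item We locate the maximum of $f$ by one algebraic identity, Eq.~\eqref{eq:identity}, which serves both theorems. The single-source bound then follows directly from the definition of the uncertainty sets.
\item We prove the two-source bound by the pigeonhole principle. For $n\ge2$ updates, our statement omits the term $f(-1/2)$ of~\cite{liu}, which involves a fractional power of a negative number, and it implies the published statement whatever real value that term is given. For $n=1$, we obtain the published statement with that power read as zero.
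\item We observe that the proof applies unchanged to a stable queue with $K$ symmetric sources and $n\ge K$ updates.
\end{itemize}

Section~\ref{sec:related} reviews the closest earlier work. Sections~\ref{sec:single} and~\ref{sec:two} contain the proofs for one source and for two sources. Section~\ref{sec:numerical} illustrates the effect of the omitted term, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Most analyses of the AoI are probabilistic (see~\cite{survey} for a survey). The robust approach to queues was developed by Bertsimas, Gamarnik, and Rikun~\cite{bgr} and by Bandi, Bertsimas, and Youssef~\cite{bandi}. The single-source uncertainty sets used below come from~\cite{bandi}. That work relaxes the objective and then maximizes a function of the form $x^{1/\alpha}-cx$. We use the same function, but in an exact decomposition of the unrelaxed objective. The bounds that we reprove are due to~\cite{liu}, and we know of no other proof of them.

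Merging deterministically constrained flows is a classical topic in network calculus~\cite{leboudec}, a theory that has also been applied to the AoI~\cite{noroozi}. Xie and Jiang~\cite{xie} give a min--max formula for the arrival times of a merged flow. Jiang~\cite{jiang} counts the packets of each flow in a block to prove a superposition theorem for linear lower bounds on elapsed time. Our two-source argument is an elementary count of this kind, applied to a convex lower bound. It shares with~\cite{liu} the use of that convexity, the comparison of a block's duration with that of one source's updates, and the half-integer parametrization. None of the results cited in this section is needed in our proofs.

\section{Single-Source System}\label{sec:single}

In this section, we recall the model of~\cite{liu}, prove the lemma on which both theorems rest, and deduce the single-source bound.

\subsection{System Model}

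A source sends updates to a monitor through an initially empty FCFS queue with one server and an infinite buffer. Update $i$ arrives at time $a_i$, requires service time $X_i$, and is delivered at time $d_i$. Write $T_i\triangleq a_i-a_{i-1}$ for its interarrival time and $S_i\triangleq d_i-a_i$ for its system time. The $n$-th PAoI is $d_n-a_{n-1}=T_n+S_n$.

We have $d_1=a_1+X_1$ and $d_i=\max\{d_{i-1},a_i\}+X_i$ for $i\ge2$. Unrolling this recursion gives the classical formula~\cite{lindley}
\begin{equation}\label{eq:lindley}
S_n=\max_{1\le k\le n}\Big(\sum_{i=k}^nX_i-(a_n-a_k)\Big).
\end{equation}

\subsection{The Worst-Case Approach}

Fix an arrival rate $\lambda>0$, a service rate $\mu>0$, variability parameters $\Gamma_a,\Gamma_s>0$, and a tail coefficient $\alpha\in(1,2]$. We assume the stability condition $\lambda<\mu$, which is implicit in the single-source analysis of~\cite{liu}. For real $x\ge0$, let
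\begin{equation}
U(x)\triangleq\frac{x}{\mu}+\Gamma_sx^{1/\alpha},\qquad
L(x)\triangleq\frac{x}{\lambda}-\Gamma_ax^{1/\alpha}.
\end{equation}
The uncertainty sets $\mathcal U_s$ and $\mathcal U_a$ consist of the vectors $\mathbf X_n=(X_1,\dots,X_n)$ and $\mathbf T_n=(T_1,\dots,T_n)$ that satisfy, respectively,
\begin{align}
\sum_{i=k}^nX_i&\le U(n-k+1), && 1\le k\le n,\label{eq:Us}\\
a_n-a_k&\ge L(n-k), && 0\le k\le n.\label{eq:Ua}
\end{align}
The case $k=n$ of Eq.~\eqref{eq:Ua} holds trivially. The worst-case system time $\hat S_n$ is the supremum of $S_n$ over these sets.

\subsection{Performance Analysis}

For an integer $K\ge1$ with $K\lambda<\mu$ and for real $m\ge0$, define
\begin{align}
f_K(m)&\triangleq K\,U(m+1)-L(m)\notag\\
&=\frac{K(m+1)}{\mu}-\frac m\lambda\notag\\
&\qquad+K\Gamma_s(m+1)^{1/\alpha}+\Gamma_am^{1/\alpha},\label{eq:f}\\
l_K&\triangleq\left(\frac{\alpha(1/\lambda-K/\mu)}{\Gamma_a+K\Gamma_s}\right)^{\alpha/(1-\alpha)}.
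\end{align}
For $K=1$ and $K=2$, these are the quantities $f$ and $l$ in Theorems~1 and~2 of~\cite{liu}. The idea of the next lemma is to divide the linear part of $f_K$ between its two power terms in proportion to their coefficients.

\begin{lemma}\label{lem:peak}
Let $f=f_K$, $l=l_K$, and $I=[\lfloor l\rfloor-1,\lfloor l\rfloor+1]$. Let $\mathcal G=\{0,1/K,2/K,\dots,N\}$, where $N\ge0$ is a multiple of $1/K$. The maximum of $f$ over $\mathcal G$ is attained at $N$ if $N\le\lfloor l\rfloor-1$, and at a point of $\mathcal G\cap I$ otherwise.
\end{lemma}

\begin{proof}
Put $c=(1/\lambda-K/\mu)/(\Gamma_a+K\Gamma_s)>0$ and $\varphi(x)=x^{1/\alpha}-cx$. Regrouping Eq.~\eqref{eq:f} gives
\begin{equation}\label{eq:identity}
f(m)=K\Gamma_s\,\varphi(m+1)+\Gamma_a\,\varphi(m)+K\Big(\frac1\mu+c\Gamma_s\Big).
\end{equation}
The derivative $\varphi'(x)=x^{(1-\alpha)/\alpha}/\alpha-c$ is positive for $0<x<l$ and negative for $x>l$. Hence $f$ increases for $0\le m\le l-1$ and decreases for $m\ge l$.

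If $N\le\lfloor l\rfloor-1$, then $f$ increases on all of $[0,N]$. Otherwise, moving a point of $\mathcal G\setminus I$ to the nearer endpoint of $I$ increases $f$. That endpoint is an integer in $[0,N]$, so it belongs to $\mathcal G$.
\end{proof}

\begin{theorem}[Theorem 1 in~\cite{liu}]\label{thm:single}
Let $\lambda<\mu$, $f=f_1$, and $l=l_1$. For a single-source FCFS queue with $\mathbf T_n\in\mathcal U_a$ and $\mathbf X_n\in\mathcal U_s$, and for every $n\ge1$,
\begin{equation}
\hat S_n\le
\begin{cases}
f(n-1), & \text{if } n-1\le\lfloor l\rfloor-1,\\
f(m^*), & \text{otherwise},
\end{cases}
\end{equation}
where $m^*$ maximizes $f$ over $\{\lfloor l\rfloor-1,\lfloor l\rfloor,\lfloor l\rfloor+1\}\cap[0,n-1]$.
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:Us} and~\eqref{eq:Ua}, the $k$-th term in Eq.~\eqref{eq:lindley} is at most $U(n-k+1)-L(n-k)=f(n-k)$. Apply Lemma~\ref{lem:peak} with $K=1$ and $N=n-1$.
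\end{proof}

The statement in~\cite{liu} also takes the maximum of the right-hand side with $0$, so it follows from Theorem~\ref{thm:single}.

\section{Two-Source System}\label{sec:two}

We now let two symmetric sources share the server. In view of Lemma~\ref{lem:peak}, it suffices to bound each term of Eq.~\eqref{eq:lindley} by a value of $f_2$.

\subsection{System Model}

Source $s\in\{1,2\}$ generates updates at times $a^{(s)}_1\le a^{(s)}_2\le\cdots$. Each source has rate $\lambda$, and $2\lambda<\mu$. The server sees a merged sequence of $n$ updates with arrival times $a_1\le\dots\le a_n$. Ties may be broken in any way that preserves the order within each source. The symbols $X_i$ and $S_i$ refer to the merged sequence, so Eq.~\eqref{eq:lindley} remains valid.

As in~\cite{liu}, the merged service times belong to $\mathcal U_s$, and the interarrival times of each source $s$ belong to a set $\mathcal U_a^s$. This set requires any $r$ consecutive interarrival times of that source to sum to at least $L(r)$. That is,
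\begin{equation}\label{eq:Uas}
a^{(s)}_{i+r}-a^{(s)}_i\ge L(r)
\end{equation}
throughout the sample path, with the case $r=0$ holding trivially. Now $\hat S_n$ denotes the supremum of $S_n$ under these constraints.

\subsection{Performance Analysis}

\begin{theorem}[cf.\ Theorem 2 in~\cite{liu}]\label{thm:two}
Let $2\lambda<\mu$, $f=f_2$, and $l=l_2$. Consider a FCFS queue with two symmetric sources, interarrival times in $\mathcal U_a^1$ and $\mathcal U_a^2$, and $\mathbf X_n\in\mathcal U_s$. Then $\hat S_1\le1/\mu+\Gamma_s$, and for every $n\ge2$,
\begin{equation}\label{eq:two}
\hat S_n\le
\begin{cases}
f(n/2-1), & \text{if } n/2-1\le\lfloor l\rfloor-1,\\
f(m^*), & \text{otherwise},
\end{cases}
\end{equation}
where $m^*$ maximizes $f$ over $\mathcal D\cap[0,n/2-1]$ and
$\mathcal D\triangleq\{\lfloor l\rfloor,\ \lfloor l\rfloor\pm\frac12,\ \lfloor l\rfloor\pm1\}$.
\end{theorem}

\begin{proof}
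For $n=1$, we have $S_1=X_1\le U(1)$. Let $n\ge2$ and fix $k$. Put $j=n-k+1$ and
\[
m=\max\{j/2-1,\,0\}\in\{0,\tfrac12,\dots,\tfrac n2-1\}.
\]
One source generated at least half of the $j$ updates $k,\dots,n$. Say it generated $r+1$ of them, so that $0\le m\le r$. These are consecutive updates of that source, and they all arrive in $[a_k,a_n]$. Thus Eq.~\eqref{eq:Uas} gives $L(r)\le a_n-a_k$. Also $L(0)=0\le a_n-a_k$. Since $L$ is convex,
\[
L(m)\le\max\{L(0),L(r)\}\le a_n-a_k.
\]
Moreover, $j\le2(m+1)$ and $2^{1/\alpha}\le2$, so Eq.~\eqref{eq:Us} gives
\[
\sum_{i=k}^nX_i\le U(j)\le2\,U(m+1).
\]
The $k$-th term in Eq.~\eqref{eq:lindley} is therefore at most $2U(m+1)-L(m)=f(m)$. Apply Lemma~\ref{lem:peak} with $K=2$ and $N=n/2-1$.
\end{proof}

We next check that Theorem~\ref{thm:two} gives the published statement. The bound in~\cite{liu} has the same two cases as Eq.~\eqref{eq:two}, but it takes a further maximum with $0$ and $f(-1/2)$, and it allows negative elements of $\mathcal D$ as candidates for $m^*$. The power $m^{1/\alpha}$ is not defined there for $m<0$. For $n\ge2$, this does not matter: whatever real values are assigned to $f$ at negative arguments, extra candidates cannot lower the maximum. For $n=1$, the published bound evaluates $f$ only at negative arguments, so it needs a convention. Reading the undefined power as $0$ gives
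\begin{equation}\label{eq:half}
f(-\tfrac12)=\frac1\mu+\frac1{2\lambda}+2^{1-1/\alpha}\Gamma_s\ge\frac1\mu+\Gamma_s,
\end{equation}
and this case follows as well.

Because the proof follows only the busiest source, additional sources require no new argument.

\begin{corollary}
Suppose that $K\ge2$ sources each satisfy Eq.~\eqref{eq:Uas}, with $K\lambda<\mu$, $\mathbf X_n\in\mathcal U_s$, and $n\ge K$. Let $N=n/K-1$. If $N\le\lfloor l_K\rfloor-1$, then $\hat S_n\le f_K(N)$. Otherwise, $\hat S_n$ is at most the maximum of $f_K$ over the multiples of $1/K$ in $[\lfloor l_K\rfloor-1,\lfloor l_K\rfloor+1]\cap[0,N]$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:two} with $m=\max\{j/K-1,0\}$. Some source generated at least $j/K$ of the $j$ updates, so again $L(m)\le a_n-a_k$. Also $U(j)\le K\,U(m+1)$. The $k$-th term is thus at most $f_K(m)$, and Lemma~\ref{lem:peak} applies.
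\end{proof}

\section{Numerical Results}\label{sec:numerical}

Table~\ref{tab:values} compares the bound in Theorem~\ref{thm:two} with the omitted term, read as in Eq.~\eqref{eq:half}. At the two higher loads, the omitted term is the smaller one, so our bound equals the published one. At the light load, it dominates the published maximum. Indeed, Eq.~\eqref{eq:half} diverges as $\lambda\to0$, whereas the right-hand side of Eq.~\eqref{eq:two} equals $f(0)=2/\mu+2\Gamma_s$ for all sufficiently small $\lambda$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\lambda$ & $l$ & $m^*$ & $f(m^*)$ & $f(-1/2)$\\ \hline
$2/5$ & $9$ & $8.5$ & $6.830$ & $3.664$\\ \hline
$1/3$ & $9/4$ & $1.5$ & $4.887$ & $3.914$\\ \hline
$1/20$ & $1/144$ & $0$ & $4.000$ & $12.414$\\ \hline
\end{tabular}
\caption{Two sources with $\alpha=2$, $\mu=\Gamma_a=\Gamma_s=1$, and $n\ge22$.}
\label{tab:values}
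\end{table}

\section{Conclusion}\label{sec:conclusion}

We derived both worst-case system-time bounds of Liu, Sang, Li, and Ji from one identity and one application of the pigeonhole principle. The argument also removes an undefined term from the two-source bound when $n\ge2$, and it extends to a stable queue with $K$ symmetric sources when $n\ge K$.

These results concern the worst case over the uncertainty sets. Their use as approximations of the expected PAoI depends on the empirical choice of $\Gamma_a$ and $\Gamma_s$ in~\cite{liu}, which we have not revisited. Eq.~\eqref{eq:identity} relies on a common tail coefficient, and the pigeonhole step relies on symmetric sources. Finding equally short arguments without these two assumptions is a natural next step.

\end{document}
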